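\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Ex}{\mathop{\mathbf E}}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Optimal tail bounds for active-set identification\\
by stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

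\begin{document}
\maketitle

\begin{abstract}
Stochastic proximal-gradient methods are often run to learn which
constraints are active, or which variables vanish, at a solution. We
ask how fast the probability of a wrong answer can decay with a fixed
budget of sampled gradients. The benchmark is an exponent $\I$ built
from the large-deviation rate function of the sample-average
approximation. For additive Gaussian noise with covariance
$\sigma^2\mathrm{Id}$ it equals $r^2/(2\sigma^2)$, where the margin
$r$ is the smallest subgradient norm at a point with the wrong active
set. For this noise, a vote among proximal-gradient iterates attains
$\I/2$, whatever the dimension and conditioning. On bounded domains, a
computationally expensive calibrated iteration attains $\I/2$ for
unknown, state-dependent, light-tailed noise that satisfies a
semicontinuity condition. In every dimension $n\ge2$, no method can
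guarantee a larger fraction of $\I$, even for Gaussian noise, box
constraints, and smooth strongly convex objectives. For the same noise
and constraints, the minimax exponent over smooth, possibly nonconvex
objectives with margin at least $r$ is exactly $r^2/(4\sigma^2)$.
\end{abstract}

\noindent\textbf{Key words.} stochastic approximation, sample-average
approximation, active set, large deviations, calibration

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 60F10, 62L20

\section{Introduction}

The nonsmooth term in an optimization model is usually there to give
the solution some structure: a sparsity pattern, a set of binding
constraints, a low rank. A user who can only sample the gradient would
like to know how likely it is that the reported structure is wrong. A
tail bound on the objective value does not settle this, because points
with the wrong structure may be arbitrarily close to optimal. This
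paper finds the best exponential rate that can be guaranteed for that
probability.

Consider the problem
\begin{equation}\label{eq:problem}
  \mathop{\mathrm{minimize}}_{x\in\R^n}\quad h(x):=f(x)+g(x),
\end{equation}
in which $f$ is smooth and is available through sampled gradients, and
$g$ is convex and known. Each $x\in\dom g$ carries a \emph{label}
$\ell(x)$ from a finite set, such as its active set or its support. The
task is to find the label $\ell_*$ of a solution. The basic algorithm is
\begin{equation}\label{eq:iter}
  x_{k+1}=\prox_{\alpha g}\big(x_k-\alpha[\nabla f(x_k)+e_k]\big),
\end{equation}
where $\nabla f(x_k)+e_k$ is the average of $m_k$ fresh samples.
Friedlander and Goh~\cite{FG} study this iteration under a global error
bound. They show that when $m_k$ grows geometrically, the tail of the
objective gap decays doubly exponentially in $k$, and so exponentially
in the number of samples. Their analysis raises two questions. Does the
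structure induced by $g$ enjoy a tail of the same kind? And what is the
best constant in the exponent?

We measure a method that returns $\hat\ell_N$ after $N$ sampled
gradients by its \emph{exponent}
\begin{equation}\label{eq:exponent}
  \E:=\liminf_{N\to\infty}\,-\frac1N\log\Pr(\hat\ell_N\ne\ell_*).
\end{equation}
We measure the problem by its \emph{margin}
\begin{equation}\label{eq:margin}
  r:=\inf\{\|\nabla f(x)+s\| : s\in\partial g(x),\ \ell(x)\ne\ell_*\},
\end{equation}
and by a number $\I$, defined in~\eqref{eq:I}, which is the
large-deviation cost of making a wrongly labelled point look
stationary. Under the regularity conditions of \S\ref{sec:saa}, $\I$ is
the exponent of the sample-average approximation, which stores $N$
sample functions and minimizes their average exactly. The following
theorem summarizes our results. Its hypotheses are stated in
\S\ref{sec:assumptions}.

\begin{theorem}[Optimal identification exponent]\label{th:main}\leavevmode
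\begin{enumerate}
\item For sub-Gaussian errors (Hypothesis~\ref{hyp}.B), a vote among the
  iterates of~\eqref{eq:iter} has $\E\ge r^2/(4\sigma^2)$. For Gaussian
  errors (Hypothesis~\ref{hyp}.A), this bound is $\I/2$.
\item For generic errors on a bounded domain (Hypothesis~\ref{hyp}.C),
  there is a method with $\E\ge\I/2$.
\item Let $n\ge2$, consider problems on the box with Gaussian errors,
  and fix $\sigma,r_0>0$. Then
  \[
    \sup_{\text{methods}}\ \inf_{\substack{f\text{ strongly convex}\\ r>0}}
    \frac{\E}{\I}=\frac12,
    \qquad
    \sup_{\text{methods}}\ \inf_{f:\ r\ge r_0}\E=\frac{r_0^2}{4\sigma^2}.
  \]
  Both infima allow arbitrary Lipschitz constants, and the second
  allows nonconvex $f$.
\end{enumerate}
The methods in Parts 1 and 2 use no information about $f$ or the noise.
\end{theorem}

Thus the price of evaluating each sample only once is a factor of two in
the exponent. It does not grow with the dimension or the condition
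number. By contrast, the last iterate of~\eqref{eq:iter} can lose a
factor proportional to the condition number, for every fixed sequence
of sample sizes.

In \S\ref{sec:subgrad} we compare the subgradients
along~\eqref{eq:iter} with the errors. Parts 1 and 2 are proved in
\S\ref{sec:upper}, which also gives a finite-sample bound for
geometrically growing samples. The converse is proved in
\S\ref{sec:lower}, and \S\ref{sec:saa} relates $\I$ to the
sample-average approximation.

\subsection{Assumptions and notation}\label{sec:assumptions}

Throughout, $\nabla f$ is $L$-Lipschitz on $\R^n$, and $g$ is closed,
proper, and convex. Convexity of $f$ is assumed only where stated. The
solution set $\mathcal S$ is nonempty, $\ell$ is Borel, and $\ell_*$ is
the label of some solution. We exclude the trivial case $r=\infty$. If
$r>0$, all stationary points have label $\ell_*$. For strongly convex
$f$ with bound constraints or an $\ell_1$ penalty, strict
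complementarity gives $r>0$. We take $x_0\in\dom g$ and write
$\pi_k=h(x_k)-\inf h$. The $i$th component of $x$ is $[x]_i$.

A problem is \emph{on the box} if $g$ is the indicator of $[-1,1]^n$ and
$\ell(x)\in\{-1,0,1\}^n$ records the active bounds. When the sample size
grows, we use the error bound of~\cite{FG}, which goes back to Luo and
Tseng~\cite{LT}:
\begin{equation}\label{eq:eb}
  \dist(x,\mathcal S)\le\tau\,
  \big\|x-\prox_{g/L}\big(x-\tfrac1L\nabla f(x)\big)\big\|
  \quad\text{for all }x\in\dom g.
\end{equation}

A query at $x$ returns a vector $G$ with mean $\nabla f(x)$, whose
conditional law given the past depends only on $x$. No function values
are returned. A \emph{method} is given $g$, $\ell$, and $N$. It makes at
most $N$ adaptive and possibly randomized queries, and returns a label.
Let
\[
  \Lambda(x,\theta):=\log\Ex\exp\ip{\theta}{G}
\]
be the cumulant-generating function of the answer at $x$.

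\begin{hypothesis}[Error models]\label{hyp}\leavevmode
\begin{itemize}
\item[A.] [Gaussian] $G-\nabla f(x)$ is normal with covariance
  $\sigma^2\mathrm{Id}$.
\item[B.] [Sub-Gaussian]
  $\Lambda(x,\theta)\le\ip{\theta}{\nabla f(x)}+\sigma^2\|\theta\|^2/2$
  for all $x$ and $\theta$.
\item[C.] [Generic] The set $\dom g$ is bounded;
  $\sup_{x\in\dom g}\Ex\exp(c_0\|G\|)<\infty$ for some $c_0>0$; and for
  each $\theta$, the extended-valued function $\Lambda(\cdot,\theta)$ is
  upper semicontinuous on $\dom g$.
\end{itemize}
\end{hypothesis}

The pairs $(x,s)$ with $s\in\partial g(x)$ are parametrized by
$z=x+s\in\R^n$ through the nonexpansive maps
\[
  x(z):=\prox_g(z),\qquad s(z):=z-x(z),
\]
as in Robinson's normal map~\cite{Rob}. Let $W$ be the closure of
$W_0:=\{z:\ell(x(z))\ne\ell_*\}$, and define
\begin{equation}\label{eq:I}
  \psi(z,\theta):=\Lambda(x(z),\theta)+\ip{\theta}{s(z)},
  \qquad J(z):=-\inf_\theta\psi(z,\theta),
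  \qquad \I:=\inf_{z\in W}J(z).
\end{equation}
Thus $J(z)\ge0$ is the Cram\'er rate for the samples at $x(z)$ to
average to $-s(z)$.

\begin{example}[Gaussian noise, part I]\label{ex:one}
Under Hypothesis~\ref{hyp}.A,
$J(z)=\|\nabla f(x(z))+s(z)\|^2/(2\sigma^2)$. This function is
continuous, so $\I=r^2/(2\sigma^2)$.
\end{example}

\subsection{Existing identification analysis}

Finite identification with exact gradients is classical; see Burke and
Mor\'e~\cite{BM} and Hare and Lewis~\cite{HL}. With a fixed sample size,
the iterates~\eqref{eq:iter} can leave the optimal face infinitely
often, as shown by Poon, Liang, and Sch\"onlieb~\cite{PLS} and by Duchi
and Ruan~\cite{DR}. Lee and Wright~\cite{LW} give a polynomially
decaying bound on the failure probability of dual averaging. Almost sure
identification is proved in~\cite{DR} for a variant of dual averaging,
and by Qiu, Jiang, and Milzarek~\cite{QJM} for a normal-map iteration.
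Dai, Wang, Curtis, and Robinson~\cite{DWCR} obtain high-probability
support identification by variance reduction. Independent repetition
converts such guarantees into exponential tails, but the resulting
exponents inherit the constants of the convergence analysis.

For the sample-average approximation, Shapiro and
Homem-de-Mello~\cite{SH} show that polyhedral problems are solved
exactly outside an exponentially unlikely event. Rate functions of the
form $J$ are standard for M-estimators; see Arcones~\cite{Arc}. For
stochastic approximation, Bajovi\'c, Jakoveti\'c, and Kar~\cite{BJK}
study large deviations of the iterates. Van Parys~\cite{VP} finds the
optimal worst-case exponent for the objective gap, attained by a
stochastic subgradient method. We know of no earlier sharp exponent for
identification from sampled gradients.

Two ideas are borrowed from other subjects. The fixed-point iteration in
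\S\ref{sec:generic}, and its quadratic potential, adapt the
deterministic calibration procedures of Kakade and Foster~\cite{KF},
Vovk, Takemura, and Shafer~\cite{VTS}, and Foster and Hart~\cite{FH}.
What we add is that calibration forces the rate function $J$ on the
iterates. The converse uses an adversary that changes hypotheses midway,
a device familiar from coding with feedback~\cite{Ber}. That a fixed
budget can put an instance-wise exponent out of reach is also known in
best-arm identification~\cite{CL,Deg}.

\section{Subgradients of the iteration with error}\label{sec:subgrad}

The next lemma bounds the subgradient at the new iterate by the error,
up to a telescoping term. Similar estimates for the gradient mapping are
standard~\cite{GLZ}. We need a subgradient at a point whose label can be
read off, and a constant that tends to one with the step length.

\begin{lemma}[Subgradient bound]\label{lem:sub}
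If $0<\alpha L<1$, then for each $k$ there is
$v_{k+1}\in\nabla f(x_{k+1})+\partial g(x_{k+1})$ such that
\[
  (1-\alpha L)\|v_{k+1}\|^2\le\|e_k\|^2+\frac2\alpha(\pi_k-\pi_{k+1}).
\]
If $f$ is convex and~\eqref{eq:eb} holds, then also
$\pi_{k+1}\le(\tau/L)\|v_{k+1}\|^2$.
\end{lemma}

\begin{proof}
Let $d=(x_k-x_{k+1})/\alpha$. Then
$s:=d-\nabla f(x_k)-e_k\in\partial g(x_{k+1})$. Set
$v_{k+1}=\nabla f(x_{k+1})+s$, so that
$\|v_{k+1}\|\le\|d-e_k\|+\alpha L\|d\|$. The subgradient inequality for
$g$ and the descent lemma for $f$ give
\[
  \pi_k-\pi_{k+1}\ge\alpha\ip{d-e_k}{d}-\tfrac12L\alpha^2\|d\|^2.
\]
Therefore
\[
  \|e_k\|^2+\frac2\alpha(\pi_k-\pi_{k+1})
  \ge\|d-e_k\|^2+(1-\alpha L)\|d\|^2
  \overset{(i)}\ge(1-\alpha L)\|v_{k+1}\|^2,
\]
where $(i)$ uses $(A+qB)^2\le A^2/(1-q)+qB^2$ with $q=\alpha L$.

For the second claim, $x_{k+1}=\prox_{g/L}(x_{k+1}+s/L)$. By
nonexpansiveness and~\eqref{eq:eb},
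$\dist(x_{k+1},\mathcal S)\le(\tau/L)\|v_{k+1}\|$. Convexity gives
$\pi_{k+1}\le\|v_{k+1}\|\dist(x_{k+1},\mathcal S)$.
\end{proof}

Write $N_k=\sum_{i<k}m_i$. The lemma controls most of the iterates, but
not any particular one. The following example shows that the distinction
matters.

\begin{example}[Gaussian noise, part II]\label{ex:two}
Let $0<\mu\le1/2$, and minimize
\[
  f(x)=[x]_1+\tfrac12[x]_1^2+\mu[x]_1[x]_2+\tfrac\mu2[x]_2^2
  \quad\text{subject to}\quad[x]_1\ge0.
\]
The label says whether the constraint is active. The solution is $0$,
the condition number is of order $1/\mu$, and $r=1/\sqrt2$. Under
Hypothesis~\ref{hyp}.A, $\I=1/(4\sigma^2)$.

Run~\eqref{eq:iter} from $x_0=0$ with any $\alpha\le1/L\le1$ and any
deterministic sequence $(m_k)$. Put $q=1-\alpha\mu$. Because
$[x_k]_1\ge0$, induction gives
\[
  [x_k]_2\le Y_k:=-\alpha\sum_{i<k}q^{k-1-i}[e_i]_2.
\]
Hence $[x_k]_1>0$ whenever $\mu Y_{k-1}+[e_{k-1}]_1<-1$. The left-hand
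side is a centered normal variable of variance $\sigma^2w_k$, where
\[
  w_k\ge1/m_{k-1}+(\alpha\mu)^2q^{2k-4}/m_0\qquad(k\ge2).
\]
We claim that $\limsup N_kw_k\ge1/(1-q^2)$. This is clear if
$\limsup N_k/m_{k-1}\ge1/(1-q^2)$. Otherwise $N_{k-1}/N_k$ is eventually
below a constant smaller than $q^2$, and then $q^{2k}N_k\to\infty$. The
normal tail estimate now gives
\[
  \liminf_{k\to\infty}-\frac1{N_k}\log\Pr\big(\ell(x_k)\ne\ell_*\big)
  \le\frac{1-q^2}{2\sigma^2}\le4\mu\,\I.
\]
\end{example}

\section{Probabilistic bounds for the vote}\label{sec:upper}

Both of our methods return a label of largest total weight among their
iterates. If the vote is wrong, then at least half of the weight lies on
wrongly labelled points. In \S\ref{sec:subg} we bound the probability of
this event for~\eqref{eq:iter}. In \S\ref{sec:generic} we change the
iteration so that the bound adapts to the law of the errors.

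\subsection{Sub-Gaussian error sequence}\label{sec:subg}

After $k$ steps of~\eqref{eq:iter}, give the label $\ell(x_{i+1})$ the
weight $m_i$ for $i=0,\dots,k-1$, and let $\hat\ell$ be the winner.

\begin{theorem}[Tail bound for sub-Gaussian errors]\label{th:subg}
Suppose that Hypothesis~\ref{hyp}.B holds, and that the sample sizes are
deterministic with $m_i\le m_{i+1}\le(1+\gamma)m_i$. If $\gamma>0$,
suppose also that $f$ is convex and that~\eqref{eq:eb} holds. Set
\[
  \vartheta=1-\alpha L-\frac{2\gamma\tau}{\alpha L},
  \qquad
  u=\frac1{\sigma^2}\Big(\frac{\vartheta N_kr^2}{2}
    -\frac{2m_0\pi_0}{\alpha}\Big),
\]
where the term containing $\tau$ is absent if $\gamma=0$. If
$\vartheta>0$ and $u\ge nk$, then
\[
  \Pr(\hat\ell\ne\ell_*)\le
  \Big(\frac{\exp(1)\,u}{nk}\Big)^{nk/2}\exp(-u/2).
\]
\end{theorem}

\begin{proof}
Let $T=\sum_{i<k}m_i\|v_{i+1}\|^2$. Summation by parts and the second
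claim of Lemma~\ref{lem:sub} give
\[
  \sum_{i<k}m_i(\pi_i-\pi_{i+1})
  \le m_0\pi_0+\sum_{i=1}^{k-1}(m_i-m_{i-1})\pi_i
  \le m_0\pi_0+\frac{\gamma\tau}{L}T.
\]
The first claim of that lemma then yields
\[
  \vartheta T\le\sum_{i<k}m_i\|e_i\|^2+2m_0\pi_0/\alpha.
\]
If the vote is wrong, then $T\ge N_kr^2/2$ by~\eqref{eq:margin}, and so
$X:=\sum_{i<k}m_i\|e_i\|^2/\sigma^2\ge u$.

Given the past, $\xi=\sqrt{m_i}\,e_i/\sigma$ satisfies
$\Ex\exp\ip{\theta}{\xi}\le\exp(\|\theta\|^2/2)$. As in~\cite{HKZ},
introduce an independent standard normal vector $\zeta$. For
$0\le t<1/2$, and conditionally on the past,
\[
  \Ex\exp(t\|\xi\|^2)=\Ex\exp(\sqrt{2t}\ip{\zeta}{\xi})
  \le\Ex\exp(t\|\zeta\|^2)=(1-2t)^{-n/2}.
\]
Thus $\Pr(X\ge u)\le(1-2t)^{-nk/2}\exp(-tu)$. Take $t=(1-nk/u)/2$.
\end{proof}

\begin{corollary}[Exponents of the vote]\label{co:subg}
Suppose that Hypothesis~\ref{hyp}.B holds and that $r>0$.
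\begin{enumerate}
\item{} [Fixed sample size] With $k=m_i=\lfloor\sqrt N\rfloor$ and
  $\alpha=N^{-1/4}$,
  \[
    \Pr(\hat\ell\ne\ell_*)\le
    \exp\Big(-\frac{Nr^2}{4\sigma^2}+\mathcal O(N^{3/4})\Big).
  \]
\item{} [Geometric growth] Suppose also that $f$ is convex and
  that~\eqref{eq:eb} holds. With $\alpha=1/(4L)$, $\gamma=1/(32\tau)$,
  $m_0\ge2/\gamma$, and $m_{i+1}=\lfloor(1+\gamma)m_i\rfloor$,
  \[
    \Pr(\hat\ell\ne\ell_*)\le
    \exp\Big(-\frac{N_kr^2}{8\sigma^2}+\mathcal O(k^2)\Big).
  \]
\end{enumerate}
The constants in the remainders depend on the problem.
\end{corollary}

\begin{proof}
In Part 1, $\vartheta=1-LN^{-1/4}$, $N_k=N-\mathcal O(\sqrt N)$, and
$m_0/\alpha\le N^{3/4}$. In Part 2, $\vartheta=1/2$ and
$1+\gamma/2\le m_{i+1}/m_i\le1+\gamma$, so $\log u=\mathcal O(k)$. In
both cases Theorem~\ref{th:subg} applies for all large budgets.
\end{proof}

This proves Part 1 of Theorem~\ref{th:main}. The second bound is doubly
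exponential in $k$ and needs no horizon. For the problem in
Example~\ref{ex:two} it gives the vote an exponent of at least $\I/4$,
while the last iterate of the same run has at most $4\mu\I$. If the
label $\ell_*$ determines a single point, such as a vertex of the
feasible set, these are bounds on the probability of missing the exact
solution.

\subsection{Generic error sequence}\label{sec:generic}

Lemma~\ref{lem:sub} compares Euclidean norms, which suits isotropic
noise. If the noise is anisotropic, skewed, or state dependent, $\I$ can
be far larger than a sub-Gaussian constant suggests. We therefore choose
the queries so that the observed values of $G+s(z)$ average to nearly
zero \emph{in every small region}, whatever the answers are. Time spent
near $z$ then requires a large deviation of rate $J(z)$. The method never
needs to know $J$.

Let $D=\sup_{x\in\dom g}\|x\|$ and $N\ge3$. Put $R=D+\log N$ and
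$\eta=(\log N)^{-2}$. Let $B$ be the closed ball of radius $R$ about the
origin, and let $\Pi_B$ be the projection onto it. The functions
\[
  \chi_i(z)=\prod_{p=1}^n\big(1-|[z]_p/\eta-[i]_p|\big)_+,
  \qquad i\in\mathbb Z^n,
\]
sum to one, and at most $Q=(2R/\eta+3)^n$ of them are nonzero somewhere
on $B$. For each of these, store a vector $S_i$, initially zero. The
\emph{calibrated iteration} repeats the following steps for
$t=1,\dots,N$.
\begin{enumerate}
\item With $S(z)=\sum_i\chi_i(z)S_i$, choose $z_t\in B$ such that
  $z_t=\Pi_B(z_t-S(z_t))$.
\item Query at $x(z_t)$ and receive $G_t$. Set $y_t=G_t+s(z_t)$ if
  $\|G_t\|\le\log N$, and $y_t=0$ otherwise.
\item Replace each $S_i$ by $S_i+\chi_i(z_t)y_t$.
\end{enumerate}
Brouwer's theorem provides the point in Step 1. We take the
lexicographically smallest one, which makes the choice measurable. Each
label $\ell(x(z_t))$ receives one vote.

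\begin{lemma}[Calibration]\label{lem:cal}
Let $\theta:\R^n\to\R^n$ be $C$-Lipschitz and bounded in norm by $C$.
For every sequence of answers,
\[
  \Big|\sum_{t=1}^N\ip{\theta(z_t)}{y_t}\Big|
  \le2RC\big(\sqrt{QN}+\eta\sqrt n\,N\big)=o(N).
\]
\end{lemma}

\begin{proof}
Note that $\|y_t\|\le\log N+R+D=2R$. We claim that
$\ip{S(z_t)}{y_t}\le0$, where $S$ is the field used in Step 1. If
$S(z_t)\ne0$, the fixed-point equation gives $\|z_t\|=R$ and
$S(z_t)=-\lambda z_t$ with $\lambda>0$. If also $y_t\ne0$, then
\[
  \ip{z_t}{y_t}=\ip{z_t}{G_t+z_t-x(z_t)}\ge R(R-\log N-D)=0,
\]
which proves the claim. Step 3 therefore increases $\sum_i\|S_i\|^2$ by
\[
  2\ip{S(z_t)}{y_t}+\|y_t\|^2\sum_i\chi_i(z_t)^2\le4R^2.
\]
At termination, $\sum_i\|S_i\|\le2R\sqrt{QN}$ by the Cauchy--Schwarz
inequality. The interpolant
$\tilde\theta(z)=\sum_i\chi_i(z)\theta(\eta i)$ is within
$C\eta\sqrt n$ of $\theta(z)$, and
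\[
  \sum_t\ip{\tilde\theta(z_t)}{y_t}=\sum_i\ip{\theta(\eta i)}{S_i}.
\]
This gives the inequality. The bound is $o(N)$ because $R\eta\to0$, and
$R$ and $Q$ are polylogarithmic in $N$.
\end{proof}

The next lemma chooses a Chernoff parameter that varies continuously
with the query.

\begin{lemma}[A field of Chernoff parameters]\label{lem:field}
Suppose that Hypothesis~\ref{hyp}.C holds. Let $\phi:\R^n\to\R$ be
bounded and upper semicontinuous, with $\phi\le J$. For every $\eps>0$
there is a bounded Lipschitz field $\theta$ such that
\[
  \psi(z,\theta(z))+\phi(z)\le\eps\quad\text{for all }z.
\]
\end{lemma}

\begin{proof}
For $\theta_\infty(z)=-c_0z/\|z\|$ we have
\[
  \psi(z,\theta_\infty(z))\le
  \log\sup_{x\in\dom g}\Ex\exp(c_0\|G\|)-c_0(\|z\|-D).
\]
Thus $\theta_\infty$ satisfies the required inequality on
$\{\|z\|>R_0\}$ for some $R_0>0$. For each $z$ with $\|z\|\le R_0$, the
definition of $J$ provides a vector $\theta_z$ with
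$\psi(z,\theta_z)+\phi(z)<\eps$. By upper semicontinuity, the same vector
works on an open ball about $z$. Finitely many of these balls, together
with $\{\|z\|>R_0\}$, cover $\R^n$. Combine the corresponding vectors and
$\theta_\infty$ by a smooth partition of unity subordinate to this
cover. The resulting field is smooth and equals $\theta_\infty$ outside
a compact set, so it is bounded and Lipschitz. It satisfies the
inequality because $\psi(z,\cdot)$ is convex.
\end{proof}

\begin{theorem}[Moment-generating bound for generic errors]\label{th:generic}
Suppose that Hypothesis~\ref{hyp}.C holds. For every bounded upper
semicontinuous $\phi\le J$, the calibrated iteration satisfies
\[
  \Ex\exp\Big(\sum_{t=1}^N\phi(z_t)\Big)\le\exp(o(N)).
\]
\end{theorem}

\begin{proof}
Fix $\eps>0$ and take $\theta$ from Lemma~\ref{lem:field}; it does not
depend on $N$. Let $\mathcal F_t$ be generated by $G_1,\dots,G_t$, so
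that $z_t$ is $\mathcal F_{t-1}$-measurable. Separating the two cases in
Step 2 gives
\begin{align*}
  \Ex\big[\exp\big(\phi(z_t)+\ip{\theta(z_t)}{y_t}\big)
    \,\big|\,\mathcal F_{t-1}\big]
  &\le\exp\big(\phi(z_t)+\psi(z_t,\theta(z_t))\big)\\
  &\qquad+\exp(\sup\phi)\sup_{x\in\dom g}\Pr(\|G\|>\log N).
\end{align*}
The right-hand side is at most $\exp(2\eps)$ for large $N$. Hence
\[
  \Ex\exp\Big(\sum_t\phi(z_t)\Big)
  \overset{(i)}\le e^{o(N)}
  \Ex\exp\Big(\sum_t\big[\phi(z_t)+\ip{\theta(z_t)}{y_t}\big]\Big)
  \overset{(ii)}\le e^{2\eps N+o(N)},
\]
where $(i)$ is Lemma~\ref{lem:cal} and $(ii)$ follows by successive
conditioning. Since $\eps$ is arbitrary, the result follows.
\end{proof}

\begin{corollary}[Tail bound for generic errors]\label{co:generic}
Under Hypothesis~\ref{hyp}.C, the calibrated vote has $\E\ge\I/2$. If
$\I>0$ and the iteration stops as soon as some label has more than $N/2$
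votes, then the answer is unchanged and the expected number of queries
is $N/2+o(N)$.
\end{corollary}

\begin{proof}
Let $c\in[0,\I]$ be finite. Because $W$ is closed,
Theorem~\ref{th:generic} applies to $\phi=c\,\mathbf 1_W$. By Markov's
inequality, for each $p>0$,
\[
  \Pr\big(\#\{t:z_t\in W\}\ge pN\big)\le\exp(-pcN+o(N)).
\]
Take $p=1/2$ and let $c\uparrow\I$ to get the first claim. For the
second, take $c>0$ and $p$ small. Outside an exponentially unlikely
event, $\ell_*$ has a majority after at most $N/2+pN+1$ queries.
\end{proof}

This proves Part 2 of Theorem~\ref{th:main}. It is a statement about
samples rather than arithmetic: the storage is polylogarithmic in $N$
but exponential in $n$, and each step solves a fixed-point problem.

\section{From switching oracles to lower bounds}\label{sec:lower}

One might expect to recover the missing factor of two by weighting the
votes, or by probing the boundaries between labels. We show that no such
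refinement works on all problems. In this section $n\ge2$, the problems
are on the box, and Hypothesis~\ref{hyp}.A holds. Queries are allowed
anywhere in $\R^n$. We write $r(f)$ for the margin of $f$.

\begin{theorem}[Lower bounds]\label{th:lower}
Fix $c>1/2$ and $\sigma>0$.
\begin{enumerate}
\item{} [Strongly convex problems] There is a finite family of strongly
  convex functions, with Lipschitz gradients and positive margins, such
  that for all large $N$, every method has
  \[
    \Pr(\hat\ell_N\ne\ell_*)\ge\exp\big(-cN\,r(f)^2/(2\sigma^2)\big)
  \]
  for some member $f$.
\item{} [Known margin] For each $r_0>0$ there is a finite family of
  functions, with Lipschitz gradients and margins at least $r_0$, such
  that for all large $N$, every method has
  \[
    \Pr(\hat\ell_N\ne\ell_*)\ge\exp\big(-cN\,r_0^2/(2\sigma^2)\big)
  \]
  for some member.
\end{enumerate}
In both parts the method may know the family and $\sigma$.
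\end{theorem}

The families have a simple shape. The function $f_0$ is nearly flat
inside the box and has a thin steep wall along the boundary. The
function $f_j$ has a narrow door in the wall, and slopes toward it. The
function $f_{jl}$ cancels that slope away from the door, and near the
door it slopes toward a still narrower piece of restored wall. The next
lemma, proved in Appendix~\ref{app}, lists the properties that we need.
An interval $U$ is identified with the strip $\{x:[x]_2\in U\}$.

\begin{lemma}[Walls and doors]\label{lem:doors}
Let $a\in(0,1]$, $\nu\in(0,a)$, and an integer $M\ge1$ be given. There
are disjoint strips $U_1,\dots,U_M$ and strongly convex functions
$f_0,\dots,f_M$ with Lipschitz gradients such that:
\begin{itemize}
\item[(a)] $f_0$ has $\ell_*=0$ and $r(f_0)\ge3$; for $j\ge1$, $f_j$ has
  $\ell_*\ne0$ and $r(f_j)\ge a-\nu$;
\item[(b)] $\|\nabla f_j-\nabla f_0\|$ is at most $3+a+\nu$ everywhere,
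  and at most $a$ outside $U_j$.
\end{itemize}
If $a=1$, there are also, for each $j\ge1$, disjoint strips
$U_{j1},\dots,U_{jM}$ and functions $f_{j1},\dots,f_{jM}$ with Lipschitz
gradients such that:
\begin{itemize}
\item[(c)] $f_{jl}$ has $\ell_*=0$ and $r(f_{jl})\ge1-\nu$;
\item[(d)] $\|\nabla f_{jl}-\nabla f_0\|\le1/M$ outside $U_j$, and
  $\|\nabla f_{jl}-\nabla f_j\|\le1$ outside $U_{jl}$; both norms are at
  most $6$ everywhere.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume that the method makes exactly $N$ queries
$x_1,\dots,x_N$. Let $N'=\lceil N/2\rceil$. Run the method against the
following oracle, whose noise is Gaussian and whose mean at time $t$ we
call $Y_t$. For $t\le N'$, let $Y_t=\nabla f_0(x_t)$. Then choose the
first $j$ for which $U_j$ contains the fewest of these queries, and let
$Y_t=\nabla f_j(x_t)$ for $t>N'$. If $a=1$, let $l$ be the first index
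for which $U_{jl}$ contains the fewest of the later queries. Each of
these two counts is at most $N'/M$.

Let $\mathbb Q$ be the law of the transcript, including the random seed
of the method, and let $\mathbb P_f$ be its law on the problem $f$. Put
\[
  C(f)=\sum_{t=1}^N\|Y_t-\nabla f(x_t)\|^2.
\]
By Lemma~\ref{lem:doors}, on every transcript the selected indices
satisfy
\begin{equation}\label{eq:costs}
  C(f_0)\le N'(3+a+\nu)^2,\quad
  C(f_j)\le N'\Big(a^2+\frac{36}M\Big),\quad
  C(f_{jl})\le N'\Big(1+\frac{73}M\Big).
\end{equation}
In the last bound, the first half of the queries contributes at most
$N'(M^{-2}+36/M)$, and the second at most $N'(1+36/M)$.

\paragraph{Change of measure.}
For every $f$ in the lemma,
\[
  \log\frac{d\mathbb Q}{d\mathbb P_f}=\frac{C(f)}{2\sigma^2}+H,
  \qquad
  H=\frac1{\sigma^2}\sum_t\ip{Y_t-\nabla f(x_t)}{G_t-Y_t}.
\]
Under $\mathbb Q$, $H$ is a sum of martingale differences with variance
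at most $36N/\sigma^2$. Fix $p>0$, and suppose that an event $A$ has
$\mathbb Q(A)\ge p$ and that $C(f)\le\beta N$ on $A$. By Chebyshev's
inequality, $\mathbb Q(A,\,H\le N^{2/3})\ge p/2$ for large $N$, and so
\begin{equation}\label{eq:change}
  \mathbb P_f(A)\ge\frac p2
  \exp\Big(-\frac{\beta N}{2\sigma^2}-N^{2/3}\Big).
\end{equation}
The threshold on $N$ does not depend on the method. Now fix
$c'\in(1/2,c)$.

\paragraph{Part 1.}
Choose $a$ small, and then $M$ large and $\nu$ small, so that
\[
  (3+a+\nu)^2<18c',\qquad a^2+36/M<2c'(a-\nu)^2.
\]
The family is $\{f_0,\dots,f_M\}$. For each member let $A_f$ be the event
that the answer is wrong for $f$ and $C(f)\le c'Nr(f)^2$. The answer
cannot be right both for $f_0$ and for the selected $f_j$. Hence,
by~\eqref{eq:costs}, the events $A_f$ cover the sample space for large
$N$. One of them has $\mathbb Q$-probability at least $1/(M+1)$,
and~\eqref{eq:change} gives the claim.

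\paragraph{Part 2.}
Take $a=1$, and choose $M$ and $\nu$ so that $1+73/M<2c'(1-\nu)^2$. The
family consists of the $f_j$ with $j\ge1$ and all the $f_{jl}$. Their
margins are at least $1-\nu$. Let $A_f$ be the event that the answer is
wrong for $f$ and $C(f)\le c'N(1-\nu)^2$. The answer cannot be right for
both of the selected functions $f_j$ and $f_{jl}$, so these events again
cover the sample space for large $N$. Then~\eqref{eq:change} proves the
claim for $r_0=1-\nu$ and every $\sigma$. Multiplying the functions and
the noise by a common factor gives every pair $(r_0,\sigma)$.
\end{proof}

Because the families are finite, each method meets the lower bound on
one fixed member for infinitely many $N$. Together with
Corollary~\ref{co:subg} and Example~\ref{ex:one}, this proves Part 3 of
Theorem~\ref{th:main}.

The strongly convex family has unequal margins, and it becomes ill
conditioned as $c\downarrow1/2$. We do not determine the best constant
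for convex problems with a known margin, for a bounded condition number,
or for $n=1$.

\section{Comparison with the sample-average approximation}\label{sec:saa}

It remains to justify the benchmark. Suppose that $G=\nabla F(x,Z)$ for
a random variable $Z$. Let $\bar f_N$ be the average of $N$ independent
copies of $F(\cdot,Z)$, and let $\bar x_N$ minimize $\bar f_N+g$. The
following result is of a standard kind~\cite{Arc}; we include the short
proof for our setting.

\begin{proposition}[Sample-average exponent]\label{pr:saa}
Suppose that every $F(\cdot,Z)$ is $\mu$-strongly convex with an
$L$-Lipschitz gradient, and that each $\Lambda(x,\cdot)$ is finite near
the origin. Then $\bar z_N=\bar x_N-\nabla\bar f_N(\bar x_N)$ obeys a
large-deviation principle with rate function $J$. In particular, the
exponent $\bar\E$ of the estimate $\ell(\bar x_N)$ satisfies
\[
  \I\le\bar\E\le\inf\{J(z):z\in\operatorname{int}W_0\}.
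\]
Thus $\bar\E=\I$ if $J$ is continuous and $\operatorname{int}W_0$ is
dense in $W_0$.
\end{proposition}

\begin{proof}
The map $y(z)=\nabla\bar f_N(x(z))+s(z)$ vanishes at $\bar z_N$, and
$x(\bar z_N)=\bar x_N$. Strong monotonicity gives
$\|x(z)-\bar x_N\|\le\|y(z)\|/\mu$, and hence
$\|s(z)-s(\bar z_N)\|\le(1+L/\mu)\|y(z)\|$. Since $y$ is
$(L+1)$-Lipschitz,
\begin{equation}\label{eq:bilip}
  \frac{\|y(z)\|}{L+1}\le\|z-\bar z_N\|
  \le\Big(1+\frac{1+L}{\mu}\Big)\|y(z)\|.
\end{equation}
For fixed $z$, the vector $y(z)$ is a mean of independent and
identically distributed vectors with cumulant-generating function
$\psi(z,\cdot)$. By Cram\'er's theorem \cite[Corollary~6.1.6]{DZ}, it
obeys a large-deviation principle whose rate function is the conjugate
of $\psi(z,\cdot)$. That rate at the origin is $J(z)$.
By~\eqref{eq:bilip}, the upper and lower limits of
$N^{-1}\log\Pr(\|\bar z_N-z\|<\eps)$ both tend to $-J(z)$ as
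$\eps\downarrow0$. These local estimates give the weak large-deviation
principle \cite[Theorem~4.1.11]{DZ}. Inequality~\eqref{eq:bilip} at a
single $z$ gives exponential tightness, and hence the full principle.
Finally, $\ell(\bar x_N)\ne\ell_*$ exactly when $\bar z_N\in W_0$.
\end{proof}

\begin{example}[Gaussian noise, part III]
Let $f$ be strongly convex, let the problem be on the box, and let
$F(x,Z)=f(x)+\ip{Z}{x}$ with $Z$ centered normal of covariance
$\sigma^2\mathrm{Id}$. The set of $z$ with a given label is a product of
intervals with nonempty interior. Proposition~\ref{pr:saa} therefore
gives $\bar\E=r^2/(2\sigma^2)$. To leading order as $\delta\to0$, the
sample-average approximation needs $2\sigma^2r^{-2}\log(1/\delta)$
samples to reach failure probability $\delta$. The vote needs at most
twice as many. By Theorem~\ref{th:lower}, when $n\ge2$ no smaller
multiple suffices for all such problems.
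\end{example}

\appendix
\section{Proof of Lemma~\ref{lem:doors}}\label{app}

All parameters other than $\eps$ are fixed first. The notation $o(1)$
refers to $\eps\downarrow0$ and is uniform in $x$ over the set in
question.

\paragraph{Walls.}
Let $\omega$ vanish on $(-\infty,0]$, with
$\omega'(t)=3\min\{t/\eps,1\}$ for $t\ge0$. For a smooth
$b:\R\to[0,1]$ with support in $(-1/2,1/2)$, define
\begin{align*}
  V_b(x)={}&\omega\big([x]_1-1+\eps-\eps b([x]_2)\big)
  +\omega\big(-[x]_1-1+\eps\big)\\
  &+\sum_{i\ge2}\omega\big(|[x]_i|-1+\eps\big)
  +\tfrac12\sqrt\eps\,\|x\|^2.
\end{align*}
For $\eps<1/2$ its gradient is Lipschitz. The Hessian of the first term
is at least $-3\eps\sup|b''|\,\mathrm{Id}$ almost everywhere, and the
other wall terms are convex. Thus $V_b$ is strongly convex for small
$\eps$. For two profiles $b$ and $\tilde b$,
\begin{equation}\label{eq:walldiff}
  \|\nabla V_b-\nabla V_{\tilde b}\|\le3+o(1)\quad\text{on }\R^n,
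\end{equation}
and the difference vanishes when $[x]_2$ is outside the support of
$b-\tilde b$. If $x$ is in the box and $|[x]_i|=1$, then
\begin{equation}\label{eq:wall}
  [x]_i\,\partial_iV_b(x)\ge3,
  \quad\text{unless $i=1$, $[x]_1=1$, and $b([x]_2)>0$.}
\end{equation}
Every $s\in\partial g(x)$ has $[x]_i[s]_i\ge0$ at an active bound, and
$[s]_i=0$ otherwise. Hence $\|\nabla f(x)+s\|$ is at least
$[x]_i\partial_if(x)$ for an active index, and at least
$|\partial_if(x)|$ for an inactive one. If all points with labels other
than a given one have $\|\nabla f(x)+s\|$ bounded away from zero, then
that label is $\ell_*$, because a minimizer exists and is stationary.

\paragraph{Parts (a) and (b).}
Take disjoint open intervals $U_j\subset(-1/2,1/2)$ with centers $c_j$
and half-length $d=1/(2M)$, and put $\delta=d/(8M)$. Let $b_j$ be a
profile that equals $1$ where $|t-c_j|\le2\delta$ and $0$ where
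$|t-c_j|\ge3\delta$. Write $\xi=([x]_1,[x]_2)$, and let $\Pi_j$ be the
projection of the plane onto the segment
$\{1+\eps\}\times[c_j-\delta,c_j+\delta]$. Let $\Phi_j$ be the Moreau
envelope, with parameter $\eps$, of the distance from $\xi$ to this
segment. It is convex, and its gradient
\[
  \nabla\Phi_j(x)=\frac{\xi-\Pi_j\xi}{\max\{\eps,\|\xi-\Pi_j\xi\|\}},
\]
padded with zeros, is Lipschitz. This gradient has norm at most $1$, and
exactly $1$ on the box. Define
\[
  f_0=V_0,\qquad f_j=V_{b_j}+a\Phi_j.
\]
Part (b) follows from~\eqref{eq:walldiff}, and the claim about $f_0$
follows from~\eqref{eq:wall}.

We show that $f_j$ has $\ell_*=(1,0,\dots,0)$, with the stated margin.
If any bound other than $[x]_1\le1$ is active, then~\eqref{eq:wall}
gives $\|\nabla f_j(x)+s\|\ge3-a\ge a$. It remains to consider interior
points $x$. Put $u=\nabla\Phi_j(x)$, a unit vector with $[u]_1<0$, and
examine the terms of $\ip{\nabla V_{b_j}(x)}{u}$.
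\begin{itemize}
\item The first wall has a nonzero gradient only if $[x]_1>1-\eps$ and
  $b_j([x]_2)<1$. Then $\|\xi-\Pi_j\xi\|\ge\delta$, so
  $|[u]_1|\le2\eps/\delta$. The derivative of this wall in $[x]_2$ is
  $o(1)$. Its contribution is therefore $o(1)$.
\item The second wall contributes a nonnegative amount because
  $[u]_1<0$. So does the wall for $i=2$, because $[u]_2$ has the sign of
  $[x]_2$ when $|[x]_2|>1/2$.
\item The walls for $i\ge3$ contribute nothing, and the quadratic
  contributes $o(1)$.
\end{itemize}
Hence $\|\nabla f_j(x)\|\ge\ip{\nabla f_j(x)}{u}\ge a-o(1)$.

\paragraph{Parts (c) and (d).}
Let $a=1$. Take disjoint open intervals
$U_{jl}\subset(c_j-\delta,c_j+\delta)$ with centers $c_{jl}$ and
half-length $\delta/M$, and put $\delta'=\delta/(2M)$. Let $b_{jl}$ be a
profile that vanishes where $|t-c_{jl}|\le\delta'$ and agrees with $b_j$
outside a compact subset of $U_{jl}$. Let $\kappa$ be a function on
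$[0,\infty)$ whose derivative is $0$ at $0$, is $1$ on
$[\delta',4\delta]$, is $-1$ on $[5\delta,\infty)$, and is linear in
between. With $q=(1,c_{jl})$, define
\[
  \Psi_{jl}(x)=\kappa(\|\xi-q\|),
  \qquad f_{jl}=V_{b_{jl}}+\Phi_j+\Psi_{jl}.
\]
The gradient of $\Psi_{jl}$ is Lipschitz and has norm at most $1$.

Let $x$ be on the boundary of the box. If the inequality
in~\eqref{eq:wall} applies to some active bound, then
$\|\nabla f_{jl}(x)+s\|\ge3-2=1$. Otherwise $[x]_1=1$ is the only active
bound and $b_{jl}([x]_2)>0$, so that
$\delta'<|[x]_2-c_{jl}|\le4\delta$. In that case
$\partial_2\Psi_{jl}(x)=\operatorname{sign}([x]_2-c_{jl})$, the
derivative $\partial_2\Phi_j(x)$ is zero or has the same sign, and
$\partial_2V_{b_{jl}}(x)=o(1)$. Thus
$|\partial_2f_{jl}(x)|\ge1-o(1)$, which proves (c).

The global bounds in (d) follow from~\eqref{eq:walldiff}. Outside
$U_{jl}$, we have $\nabla f_{jl}-\nabla f_j=\nabla\Psi_{jl}$. Outside
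$U_j$, both $\|\xi-q\|$ and $\|\xi-\Pi_j\xi\|$ are at least
$d-\delta\ge7\delta$. There, for $\eps\le\delta$,
\[
  \|\nabla f_{jl}-\nabla f_0\|
  =\Big\|\frac{\xi-\Pi_j\xi}{\|\xi-\Pi_j\xi\|}
   -\frac{\xi-q}{\|\xi-q\|}\Big\|
  \le\frac{2\|\Pi_j\xi-q\|}{d-\delta}
  \le\frac{6\delta}{d-\delta}\le\frac1M.
\]
Only finitely many profiles are involved, so one sufficiently small
$\eps$ satisfies all of the requirements. \qed

\end{document}
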